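# A Conditional Lower Bound on the Cost of Accuracy in Optimal-Time Trajectory Planning

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point mass in fixed dimension $d\ge2$, with $L_\infty$ bounds on velocity and acceleration, must travel between two states as quickly as possible while keeping an $L_\infty$ safety margin from polyhedral obstacles. Donald and Xavier solved this problem to accuracy $\epsilon$ in time roughly $(1/\epsilon)^{6d}$, and later $(1/\epsilon)^{3d}$. We prove a conditional limit on further improvement. Suppose an approximation algorithm runs in time $(1/\epsilon)^\gamma$, multiplied by any polynomial in the input length and the reciprocal of the margin. Then, for every $\delta>0$, satisfiability of nondeterministic branching programs with $N$ variables and size $S$ can be decided in time $2^{(\gamma/(2d-2)+\delta)N}S^{O(1)}$. Hence $\gamma\ge 2d-2$, unless exhaustive search can be beaten by an exponential factor for these programs, and therefore for Boolean formulas. The bound does not match the exponent $3d$.

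## 1 Introduction

A provably good planner takes an error term $\epsilon$ as input and returns a motion whose duration is within a factor $1+\epsilon$ of the best safe motion. Such planners for a point mass were introduced in [CDRX, DX88]. They search a grid in phase space whose size is a high power of $1/\epsilon$. Later work lowered the power, but it was not clear how much of it was due to the grid and how much to the problem.

**Questions**

- Must the exponent of $1/\epsilon$ grow with the dimension?
- Can it be made arbitrarily small in the plane?
- Can it be traded for a higher power of the geometric complexity, or of the reciprocal of the safety margin?

Under a hypothesis about satisfiability, stated below, the exponent is at least $2d-2$, whatever polynomial is allowed in the other parameters. Thus it is at least 2 in the plane and at least 4 in space. As far as we know, this is the first lower bound on the exponent.

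The proof uses the robot's state as a memory. A robot passing through a narrow slit has $2d-2$ free phase-space coordinates. We make each of them carry almost $\log_2(1/\epsilon)$ bits, although the number of obstacles and the reciprocal of the margin are only small powers of $1/\epsilon$.

## 2 Kinodynamic Motion Planning

All norms and distances are $L_\infty$. A problem $\mathcal K$ specifies polyhedral obstacles in a cube of side $l$ in $\mathbb R^d$, start and goal states $\mathbf s,\mathbf g$, and rationals $a_{max},v_{max},c_0,c_1,\epsilon$. A state is a position together with a velocity. A trajectory $x$ must obey
$$|\ddot x|\le a_{max},\qquad |\dot x|\le v_{max}.$$

A *safe solution* goes from $\mathbf s$ to $\mathbf g$ with clearance greater than $c_0+c_1|\dot x(t)|$ at all times. An *$\epsilon$-solution* need only keep $1-\epsilon$ times this margin, and begin and end within $\epsilon$ of $\mathbf s$ and $\mathbf g$.

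An *approximation algorithm* returns an $\epsilon$-solution with its duration, or reports failure. If a safe solution of duration $T$ exists, it must return an $\epsilon$-solution of duration at most $(1+\epsilon)T$. Algorithms with tolerances $O(\epsilon)$ fit this definition after $\epsilon$ is divided by a constant.

Let $|\mathcal K|$ be the input length. The algorithm has *accuracy exponent* $\gamma$ if, for $a_{max}=v_{max}=l=1$ and $c_0,c_1\le1$, it runs in time
$$(|\mathcal K|/c_0)^{O(1)}\,(1/\epsilon)^\gamma .$$

### 2.1 Statement of Results

A (nondeterministic) *branching program* is a directed graph with a source and a sink. Each edge carries a literal or the constant "true". The size $S$ counts nodes and edges. The program is *satisfiable* if some assignment makes every edge on some source–sink path true. An AND/OR/NOT formula converts to a program of linear size.

Our main result is an unconditional reduction.

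**Theorem 1.** *Fix $d\ge2$ and $\delta>0$. There is $\beta>0$ such that the following holds for all large $N$. Given a branching program with $N$ variables and size $S\le2^{\beta N}$, one can construct in time $2^{\delta N}$ a number $T_0$ and a problem in $\mathbb R^d$ with*
$$a_{max}=v_{max}=l=1,\qquad 1/c_0\le2^{\delta N},\qquad c_1=\epsilon,\qquad 1/\epsilon\le 2^{N/(2d-2)+\delta N},$$
*such that:*

*(a) if the program is satisfiable, there is a safe solution of duration $T_0$;*

*(b) otherwise, no $\epsilon$-solution has duration at most $(1+\epsilon)T_0$.*

*The same holds with any $c_1\in[0,\epsilon]$.*

**Corollary 2.** *An approximation algorithm with accuracy exponent $\gamma$ in dimension $d\ge2$ gives, for every $\delta>0$, a satisfiability algorithm for branching programs with running time $2^{(\gamma/(2d-2)+\delta)N}S^{O(1)}$.*

In particular, $\gamma\ge2d-2$ under the following unproved assumption.

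**Hypothesis B.** *For no $\delta>0$ is satisfiability of branching programs decidable in time $2^{(1-\delta)N}S^{O(1)}$.*

If one assumes only that time $2^{cN}S^{O(1)}$ is impossible for some $c>0$, Corollary 2 still gives $\gamma\ge c(2d-2)$.

Our instances have nonzero start and goal velocities. Their margin $c_0$ is a small power of $\epsilon$, not a constant.

### 2.2 Review of Previous Work

The grid of [CDRX, DX88] has $O(\epsilon^{-6d})$ points. Donald and Xavier [DX95] reduced the exponent to $3d$, the best published value we know for $L_\infty$ bounds. For Euclidean bounds, Reif and Wang [RW] lowered the exponent from about $6d-1$ to $4d-2$. Canny, Rege and Reif [CRR] gave an exact planar algorithm, without a margin, that uses polynomial space.

The exact three-dimensional problem is NP-hard [CDRX], by the path encoding of Canny and Reif [CR]. The idea of storing an assignment in the low-order digits of a path comes from that work. It does not bound the exponent $\gamma$.

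We check that many copies of a value agree by means of Behrend's average-free sets [Beh]. This device is taken from reductions to $k$-SUM and Subset Sum [ALW, ABHS]. Our proof that fast trajectories are rigid uses the adjoint functions of Pontryagin's maximum principle. The main new step is the Branching Lemma, which lets the robot choose among well-separated routes without disturbing what it has stored.

Hypotheses about branching programs were proposed by Abboud, Hansen, Vassilevska Williams and Williams [AHVW], who showed that refuting them yields strong formula lower bounds. We do not use the exponential time hypotheses, whose refutation was announced in 2026 (see [ALPPW, MIT]). Those algorithms concern constraints of bounded width. We know of none that refutes Hypothesis B.

## 3 Description of the Approach

### 3.1 The Basic Idea

The robot runs at high speed through a sequence of small holes. Between consecutive holes it reverses one coordinate of its acceleration, and the next hole determines when. Moving a hole slightly changes the state, and the change persists. We use this to add numbers to a register in $\mathbb R^m$, where $m=2d-2$.

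The track is divided into stages. In each stage the robot chooses one of several routes, and so guesses a small part of an assignment. The register returns to zero only if all the guesses agree. Three things must be arranged.

1. Routes must be farther apart than the margin, which is far larger than the digits in the register. We find distinct routes whose effects on the state agree to any prescribed order.
2. The robot may use any bounded acceleration. We show that the deadline forces it close to the intended one.
3. The register does not add exactly. We cancel each nonlinear term in a stage that has guessed all the variables occurring in it.

### 3.2 The Track

We take $a_{max}=1$ and rescale to the unit cube at the end. Put $\mathbf 1=(1,\dots,1)$ and
$$\bar x=\frac{x_2+\dots+x_d}{d-1},\qquad \Pi x=(x_1,\bar x),\qquad f(x)=\bar x-x_1 .$$
Obstacles will be preimages of planar squares under $\Pi$. Since $\Pi$ maps the unit ball onto the unit ball, clearance can be measured in the plane. A *hole* is a point of this plane.

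*Step* $k$ is the time interval $[k-1,k]$. Let $i_1,i_2,\dots$ repeat the cycle
$$2,3,\dots,d,\ d,\dots,3,2,\ 1,1$$
of length $2d$. A *bang trajectory* starts with acceleration $\mathbf 1$. In step $k$ it reverses coordinate $i_k$ of the acceleration once, at a time $\theta_k$ near $k-\frac12$.

A *stage* consists of $P$ steps, where $2d$ divides $P$. There are $K$ stages. The *reference trajectory* $x^*$ is a bang trajectory from $\mathbf s=(0,V\mathbf 1)$, with switching times satisfying $\theta^*_{k+P}=\theta^*_k+P$. The goal $\mathbf g$ is its state at time $T=KP+\frac14$.

Within a stage we use local time $t\in[0,P]$ and write
$$x=x^0+wt+y(t),$$
where $(x^0,w)$ is the reference state at the beginning of the stage. The local reference $y^*$ is the same in every stage. Put $\mu=(\nu,\omega)=(1/w_1,\ f(w)/w_1)$.

For $0<k<P$, hole $k$ is the point $\Pi(x^0+wk)+(0,h_k)$. A trajectory meets it at time $t$ exactly when
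$$t+\nu y_1(t)=k,\qquad f(y(t))-\omega y_1(t)=h_k. \tag{1}$$
Holes $0$ and $P$ are the projections of the reference positions at the two ends of the stage. Their equations are (1) with $h_k=0$, and with $y-y^*(P)$ in place of $y$ for hole $P$.

These equations also make sense at $\mu=0$, where they read $f(y(k))=h_k$. Let $h_k^*=f(y^*(k))$. The derivative of coordinate $i_k$ with respect to $\theta_k$ is $\pm2(t-\theta_k)_+$, and every coefficient of $f$ is nonzero. By the implicit function theorem, near the reference the holes determine the switching times one after another, analytically in all the data.

At a stage boundary, let $(y,v)$ be the deviation of the state from the reference. Its projection along $((0,1,\dots,1),0)$ onto
$$E=\{(y,v):f(y)=0\}$$
is the *reduced state* $z$. If the trajectory meets the boundary hole, (1) determines $f(y)$ as an analytic function of $(z,\mu)$. This function vanishes when $z=0$ or $\mu=0$, so
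$$|(y,v)-z|=O(|\mu||z|). \tag{2}$$

We obtain an analytic *stage map* $\Psi(z,\mu;h)\in E$, taking the reduced state at the beginning of a stage to that at the end. It satisfies $\Psi(0,0;h^*)=0$. If the $\theta_k^*$ are rational, so are its Taylor coefficients at this point.

### 3.3 Scales

Fix a large integer $q\ge2$. Add dummy variables so that $2mq^3$ divides $N$. Divide the variables into $G=q^2$ *levels*, each consisting of $m$ equal *blocks*. Set
$$D=2^{N/(mG)},\quad M=D^{mq+1},\quad \rho=D^{-1-2/q},\quad V=M^9,\quad \eta=M^{-9}\rho^{G},\quad K=S\binom Gq .$$
A block has $D$ possible values. Since $m\ge2$, we have $\eta\ge M^{-9-q}$.

Constants may depend on $d$ and $q$. The notation $O^*(\cdot)$ also hides a factor $K^C$ for such a constant $C$. We use it finitely often, and choose $\beta$ last, so small that every hidden factor is less than $D^{1/(2q)}$ for large $N$. In every stage $\mu=O^*(M^{-9})$.

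Call a trajectory $X$ *fast* if $|\ddot X|\le1$, it starts within $\eta$ of $\mathbf s$, and it ends within $\eta$ of $\mathbf g$ by time $T+\eta/V$. Integrating the acceleration bound gives, for fast trajectories and for bang trajectories from $\mathbf s$,
$$X-x^*=O^*(1),\qquad \dot X=V\mathbf 1+O^*(1). \tag{3}$$
In particular, $\Pi X$ is an increasing curve with slope in $[\frac12,2]$.

## 4 Outline of the Proof

We now give the construction and four lemmas about it. Appendix A contains the proofs.

### 4.1 Routes That Leave the State Alone

Define
$$b_1=\tfrac12,\qquad b_i=\tfrac32-i\ \ (i\ge2),\qquad r_k=\frac{k-\theta_k}{\theta_k-k+1},\qquad A_k(\zeta)=b_{i_k}-r_k(\zeta-b_{i_k}).$$
Call the switching times of a stage *balanced* if:

- each $\theta_k$ is within $\frac1{10}$ of $k-\frac12$;
- $A_P\circ\dots\circ A_1$ is the identity;
- each $A_k\circ\dots\circ A_1(0)$ is within $\frac1{100}$ of its value for half-integer switching times.

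Balance implies $r_1\cdots r_P=1$. It prevents errors from growing exponentially along the track.

**The Branching Lemma.** *For every $Q\ge1$ there are a stage length $P$, balanced rational reference times, an interval $I=\{k_0,\dots,k_1-1\}\subseteq\{1,\dots,P-2d\}$, and a rational polynomial map $h(\alpha,a)$, where $\alpha\in\mathbb R$ and $a\in\mathbb R^I$. The map moves only the holes in $I$, satisfies $h(0,0)=h^*$, and has the following properties.*

*(a) Write the linear part of $\Psi(z,\mu;h^*+a)$ as $Lz+L_\mu\mu+L_aa$. Then $L$ is unipotent and preserves $f(v)$, and $L_a$ maps onto $E$.*

*(b) $\Psi(z,\mu;h(\alpha,a))=\Psi(z,\mu;h^*+a)+O(|(z,\mu,\alpha,a)|^{Q+1})$.*

*(c) Let $e_\alpha(t)=f(y(t))$ for the bang trajectory with $z=0$, $\mu=0$ and holes $h(\alpha,0)$. There is $c>0$ such that, for small $\alpha,\alpha'$ and all $t\in J=[k_0-\frac14,k_1-\frac34]$,*
$$|e_\alpha(t)-e_{\alpha'}(t)|+|\dot e_\alpha(t)-\dot e_{\alpha'}(t)|\ge c|\alpha-\alpha'| .$$
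*The first term alone satisfies this bound when $t\in I$ or $t=k_0+\frac14$.*

Thus the *address* $\alpha$ separates the routes, while to order $Q$ only the *payload* $a$ affects the state. We fix $Q=q+9$ and use the reference supplied by the lemma.

### 4.2 Fast Trajectories Are Rigid

**The Rigidity Lemma.** *There is a rational linear functional $\lambda$ on states, computable in time $K^{O(1)}$, with $\|\lambda\|=O(1)$ and $\lambda(\mathbf 1,0)=\Theta(K^{-2})$, for which the following holds.*

*Let $Y$ be a bang trajectory from $\mathbf s$ with switching times $\theta_k^*+O(1/M)$. Suppose it meets holes $H_1,\dots,H_{KP}$ at times $k+O^*(1/V)$. Let $F$ be its deviation from the reference state at time $KP$. If a fast trajectory $X$ passes within $O(\eta)$ of every $H_k$, then*
$$|F|+|X(t)-Y(t)|=O^*(|\lambda(F)|+\eta)$$
*for all $t\in[0,KP]$ within $\frac14$ of an integer.*

So a final error in $\ker\lambda$ cannot be repaired before the deadline. We put the register in this subspace.

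The space $\{(y,v)\in E:y_1=0\}$ has dimension $m$. Identify it with $\mathbb R^m$ by a fixed rational isomorphism whose first coordinate is $f(v)$. Projecting along $(\mathbf 1,0)$ gives a map
$$\iota:\mathbb R^m\to E\cap\ker\lambda,\qquad |R|=O(|\iota R|).$$
Put $\iota_s=L^{s-K}\iota$ for $0\le s\le K$. Then $\|\iota_s\|=O^*(1)$, and the value of $f(v)$ on $\iota_sR$ is the first coordinate of $R$. Let $\mathbf i=(1,0,\dots,0)\in\mathbb R^m$.

### 4.3 Writing in the Register

Split a block into $2q$ digits $g_i<D^{1/(2q)}$. With $B_0=KD^{1/(2q)}$, define its *code* as
$$\sum_{i=1}^{2q}g_iB_0^{i-1}+\Big(\sum_i g_i^2\Big)B_0^{2q}.$$
Codes are less than an integer $B=O^*(D^{1+1/q})$.

*If the average of at most $K$ codes is a code, then all these codes are equal.* Indeed, no carries occur when they are added. So the digit vectors average to a vector $g$, and their squared Euclidean lengths average to that of $g$. Strict convexity makes them all equal to $g$.

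An assignment to level $j$ is represented by
$$u_j=M^{-9}\rho^{\,j-1}B^{-1}\cdot(\text{the codes of its $m$ blocks})\in\mathbb R^m .$$

Add a true loop at the sink of the program, so that accepting walks may be taken to have exactly $S$ edges. Number the nodes and edges with distinct integers from $1$ to $S+1$. Group the stages into $S$ *rounds*. Each round has one stage for every set of $q$ levels, and that stage *reads* those levels.

An *option* for a stage consists of an edge of the program and an assignment to the levels read. We discard the option if this partial assignment falsifies the edge. In the first round the edge must leave the source, and in the last it must enter the sink. A stage has at most $M$ options. If some stage has none, the program is unsatisfiable, and we output a problem in which a wall separates start from goal.

Each option has *labels* $\ell^-,\ell^+$. Both equal the number of its edge, with these exceptions:

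- in the first stage of a round, $\ell^-$ is the number of the edge's tail;
- in the last stage of a round, $\ell^+$ is the number of its head;
- overriding these rules, $\ell^-=0$ in stage $1$ and $\ell^+=0$ in stage $K$.

Labels *match* if $\ell_s^+=\ell_{s+1}^-$ for all $s<K$. In that case the options describe a source–sink walk, with one edge per round.

For the stages $s$ reading level $j$, let $n_{s,j}=1$, except that in the first such stage $n_{s,j}$ is chosen to make $\sum_sn_{s,j}=0$. The *increment* of an option in stage $s$ is
$$R_s=(\ell^+-\ell^-)M^{-6}\,\mathbf i+\sum_{j\text{ read}}n_{s,j}u_j .$$
Give the options $o$ of each stage distinct addresses $\alpha_o\in\{1,\dots,M\}\cdot M^{-2}$. The holes of $o$ are $h(\alpha_o,a_o)$, with payloads chosen as follows.

**The Coding Lemma.** *One can compute rational payloads $a_o=O^*(M^{-6})$, each in time $(KN)^{O(1)}$, with these properties. For any choice of one option per stage, the bang trajectory from $\mathbf s$ through their holes exists. Its reduced states satisfy:*

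*(a) $z_s=\iota_s(R_1+\dots+R_s)+O^*(M^{-12})$.*

*(b) If the labels match, and the vectors $u_j$ chosen for any one level differ by at most $\vartheta$, then*
$$z_K=\iota(R_1+\dots+R_K)+O^*(M^{-6}\vartheta+\eta/M).$$

### 4.4 The Obstacles

For an option $o$ of stage $s$, take the bang trajectory with $\mu=0$, initial reduced state $\ell^-M^{-6}\iota_{s-1}\mathbf i$, and the holes of $o$. Extend it with acceleration $\mathbf 1$ to $[-\frac13,P+\frac13]$, and put $e_o(t)=f(y(t))$. The *center line* of $o$ is the planar curve
$$t\mapsto\Pi(x^0+wt)+(0,e_o(t)).$$

Let $U=10VT$. The workspace is the cube of side $U^2$ centered at the origin. There are two kinds of planar obstacles.

*Corridor walls.* Take squares of the grid of side $M^{-8}$ that cover every point of the projected workspace farther than $10M^{-8}$ from all center lines, and no point within $3M^{-8}$ of one.

*Gateposts.* Put $\chi=M^{-8}+\eta$. At each hole $H$ other than the start, place the two squares
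$$H\pm\big([-\chi-M^{-7},-\chi]\times[\chi,\chi+M^{-7}]\big).$$

**The Corridor Lemma.**

*(a) Suppose that in each stage a bang trajectory from $\mathbf s$ has an option $o$ such that $f(y)-e_o=O^*(M^{-9})$ throughout, including the final quarter step, and it passes within $O^*(\eta/M)$ of the holes of $o$. Then its clearance exceeds $M^{-8}+\eta/2$.*

*(b) Suppose a fast trajectory has clearance at least $M^{-8}-\eta$. Then each stage has an option $o$ such that the trajectory passes within $O(\eta)$ of all holes of $o$, and $f(y)-e_o=O^*(M^{-8})$ at local time $k_0+\frac14$.*

### 4.5 Bounding the Size of the Problem

Divide lengths by $U^2$ and times by $U$. The workspace becomes a unit cube and the acceleration bound remains $1$. By (3), the trajectories of interest now have speed less than $1$. Set
$$T_0=T/U,\qquad c_0=M^{-8}/U^2,\qquad \epsilon=\eta/(2U^2).$$

There are $O^*(M^{52})$ obstacles. The center lines can be evaluated to the required accuracy by solving quadratic equations. The construction therefore takes time $M^{O(1)}$, with an exponent independent of $q$. Also,
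$$1/c_0\le M^{27},\qquad 1/\epsilon=O^*(M^{27}D^{q^2+2q})\le 2^{N/m}M^{29},\qquad M\le2^{2N/q}.$$
Taking $q$ large gives the size bounds in Theorem 1. Parts (a) and (b) are proved in Section A.5.

## 5 Conclusions

Under Hypothesis B, no provably good planner for $L_\infty$ bounds has accuracy exponent below $2d-2$. Several questions remain.

1. The gap between $2d-2$ and $3d$ should be narrowed. Our register already uses every free coordinate of the state at a hole, so a larger lower bound seems to need another idea.
2. We do not know whether the bound holds when $c_0$ and $c_1$ are fixed positive constants.
3. It would be useful to treat motions that begin and end at rest.
4. The Rigidity Lemma uses the corners of the cube of admissible accelerations. The right exponent for Euclidean bounds may be different.

## A Proofs

### A.1 The Branching Lemma

**Choosing the reference.** Let $P'$ be a multiple of $2d$. Consider the state at time $P'$ as a function of $(z,\mu)$. Let $\mathcal J(h_1,\dots,h_{P'})$ list its Taylor coefficients at $(0,0)$ of degrees $0$ through $Q$. The length $p$ of this list depends only on $d$ and $Q$. Put $P'=4d\cdot2^p$ and $P=P'+2d$.

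The map $\mathcal J$ is analytic near the heights given by half-integer switching times. For each interval $I$, the matrix $\partial\mathcal J/\partial h_I$ attains its largest rank on an open dense set. The map from switching times to heights is a local diffeomorphism, since its Jacobian is triangular with nonzero diagonal. So we can choose rational $\theta_1^*,\dots,\theta^*_{P'}$, arbitrarily near the half-integers, at which all these ranks are locally constant.

For half-integer times, $A_k(\zeta)=2b_{i_k}-\zeta$. In each cycle every coordinate switches once at an odd step and once at an even step, so the composition is the identity. Keep the last $2d$ times at half-integers, except $\theta_{P-2}$ and $\theta_P$. Then
$$A_PA_{P-1}A_{P-2}(\zeta)=\tfrac12-r_P-r_Pr_{P-2}(\zeta+\tfrac12).$$
As $(r_{P-2},r_P)$ varies near $(1,1)$, this ranges over all affine maps near the unperturbed one. Rational values therefore restore the identity. If the initial perturbation was small enough, the reference is balanced.

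**Part (a).** At $\mu=0$, the first variation of $f(y(t))$ is continuous and piecewise linear, with breaks at the $\theta_k^*$. When the holes are fixed it vanishes at the integers. Its slope is then multiplied by $-1/r_k$ in step $k$, so $L$ preserves $f(v)$.

If $f(v)=0$, no switching time moves, and $L(y,v)=(y+Pv,v)$. Hence $L$ is unipotent. The same reasoning shows that each linearized step maps $E$ bijectively to $E$.

By moving $2d$ consecutive holes we can vary their switching times freely. These include two distinct times for each coordinate, so they produce every variation of the state at the last of these holes, in particular every element of $E$. Thus $L_a$ is onto whenever $|I|\ge2d$.

**A variation that separates routes.** For $1\le k_0<k_1\le P'$, let $\mathcal V(k_0,k_1)$ be the space of continuous piecewise linear functions with breaks at the $\theta_k^*$ and support in $[\theta^*_{k_0},\theta^*_{k_1}]$. Identify $\varphi\in\mathcal V$ with the hole displacement $(\varphi(k))_k$. This displacement changes $f(y)$ by $\varphi$ to first order, because the values at the integers determine the successive slopes.

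The *test times* are the integers and the times $\theta_k^*$ in $(\theta^*_{k_0},\theta^*_{k_1})$. We seek $\varphi\in\mathcal V\cap\ker D\mathcal J$ that vanishes at no test time.

Start with $(k_0,k_1)=(1,P')$. Suppose every element of $\mathcal V\cap\ker D\mathcal J$ vanishes at some test time $t$. Among the two maximal intervals between breaks lying on either side of $t$, take the one with more steps, and let $\mathcal V'$ be its space. Evaluation at $t$ annihilates both $\mathcal V'$ and $\mathcal V\cap\ker D\mathcal J$, but not $\mathcal V$. Therefore
$$\dim D\mathcal J(\mathcal V')<\dim D\mathcal J(\mathcal V).$$

Replace $\mathcal V$ by $\mathcal V'$. This can happen at most $p$ times, and each time $k_1-k_0+1$ shrinks by a factor of at most two. We stop with $k_1-k_0\ge2d$. A rational vector space is not a finite union of proper subspaces, so a rational $\varphi$ of the required kind exists. This fixes $I$.

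**Part (b).** Regard $\mathcal J$ as a function of $h_I$, and choose a maximal set of its components with independent differentials at $h^*$. Complete them by some of the $h_k$ to a local coordinate system $\Phi$. Since the rank is locally constant, $\mathcal J$ depends only on the chosen components. Put
$$\tilde h(\alpha,a)=\Phi^{-1}\big(\Phi(h^*+a)+\alpha\,D\Phi(h^*)\varphi\big).$$
As $D\mathcal J\,\varphi=0$, we have $\mathcal J(\tilde h(\alpha,a))=\mathcal J(h^*+a)$. The two corresponding states at time $P'$ therefore differ by $O(|(z,\mu)|^{Q+1})$. The remaining steps apply the same analytic map to both.

Let $h$ be the Taylor polynomial of $\tilde h$ of degree $Q$. Its coefficients are rational, it satisfies (b), and $\partial_\alpha h(0,0)=\varphi$.

**Part (c).** The function $e_\alpha$ is a fixed linear combination of the functions $(t-\theta_k(\alpha))_+^2$. Hence $\partial_\alpha e_\alpha(t)$ is continuous, and equals $\varphi(t)$ at $\alpha=0$.

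A zero of $\varphi$ in $J$ is not a break, and $\varphi$ has nonzero slope there. Near such a zero, $\partial_\alpha\dot e_\alpha$ is continuous and nonzero. So $J$ is covered by finitely many intervals on each of which, for small $\alpha$, one of the two derivatives has constant sign and is bounded away from zero. Integrating in $\alpha$ gives the inequality.

The last assertion holds because $\varphi\ne0$ on $I$ and on $(\theta^*_{k_0},\theta^*_{k_0+1}]$. $\square$

### A.2 The Rigidity Lemma

**The adjoint functions.** Let $\kappa=\kappa_0/T^2$ for a small rational constant $\kappa_0>0$. Put $b_1(t)=\frac12-\kappa t$, and $b_i(t)=b_i$ for $i\ge2$. Let $\theta_k$ be the switching times of $Y$.

Define a continuous function $\zeta$, linear on each step, by
$$\zeta(0)=0,\qquad \zeta(\theta_k)=b_{i_k}(\theta_k).$$
Continue its last piece to time $T$. Set
$$p_1=(d-1)(b_1(t)-\zeta),\qquad p_i=\zeta-b_i\quad(i\ge2).$$

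The values $\zeta(k)$ obey the recursion $A_k$, with an added term $O(\kappa T)$. By balance, and because $T/M\le1$, every product of consecutive $r_k$ lies between two positive constants. Starting from the reference times and $\kappa=0$, introducing $\kappa$ thus changes the $\zeta(k)$ by $O(\kappa_0)$. Passing to the times of $Y$ changes them by $O^*(1/M)$.

So, for small $\kappa_0$, they are within $\frac1{10}$ of the periodic sequence
$$0,-1,\dots,-(d-1),\dots,-1,0,1,0,\dots$$
It follows that $\ddot Y_i=\operatorname{sign}p_i$ almost everywhere. Moreover $|p_i|\ge c$ for a constant $c>0$, except that in step $k$ we have only $|p_{i_k}(t)|\ge c|t-\theta_k|$.

Define
$$\lambda_Y(y,v)=p(T)\cdot v-\dot p(T)\cdot(y+v/4),$$
and let $\lambda$ be this functional for $Y=x^*$. Then $\|\lambda\|=O(1)$, $\lambda_Y(\mathbf 1,0)=(d-1)\kappa$, and $\|\lambda_Y-\lambda\|=O^*(1/M)$.

**The holes.** Let $X$ end at time $T'$. By (3), $T-T'=O^*(1/V)$. If necessary, extend $X$ to time $T$ with zero acceleration. Put $Z=X-Y$ and
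$$W=\int_0^T\sum_i|p_i||\ddot Z_i|\,dt=-\int_0^Tp\cdot\ddot Z\,dt,\qquad \Delta=W+\max_{0\le k\le KP}\big(|Z(k)|+|\dot Z(k)|\big).$$
The two integrals agree because $|\ddot X_i|\le1$ and $\ddot Y_i=\operatorname{sign}p_i$. Within $\frac14$ of an integer all the $|p_i|$ are bounded below, so $|Z|+|\dot Z|=O(\Delta)$ there.

Let $Y$ meet $H_k$ at time $t_k$, and let $X$ pass near it at time $t_k'$. Comparing first coordinates gives $|t_k-t_k'|=O((\eta+\Delta)/V)$. Now $f(x)$ depends only on $\Pi x$, while $f(\dot X)=O^*(1)$ and $t_k-k=O^*(1/V)$. Consequently
$$f(Z(k))=O^*(\eta+\Delta/V). \tag{4}$$

**Bounding $\Delta$ by $W$.** The derivative of $Z-(t-\theta_k)\dot Z$ is $-(t-\theta_k)\ddot Z$. Hence
$$\Big[Z-(t-\theta_k)\dot Z\Big]_{k-1}^{k}=O(W). \tag{5}$$
Put $W'=W+\eta+\Delta/V$. Applying $f$ to (5) and using (4),
$$f(\dot Z(k))=-r_k^{-1}f(\dot Z(k-1))+O^*(W').$$
Thus $f(\dot Z(k))=O^*(W')$ for all $k$.

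In step $k$, each $\dot Z_i$ with $i\ne i_k$ changes by $O(W)$. The change in the remaining coordinate is determined by these and by the change in $f(\dot Z)$. Summing over steps gives $\dot Z(k)=O^*(W')$, and (5) then gives $Z(k)=O^*(W')$. Absorbing the term $\Delta/V$,
$$\Delta=O^*(W+\eta). \tag{6}$$

**Bounding $W$.** Each jump of $\dot p$ is a bounded multiple of the coefficient vector of $f$. Integration by parts and (4) give
$$W=-p(T)\cdot\dot Z(T)+\dot p(T)\cdot Z(T)+O^*(\eta+\Delta/V).$$

Let $\sigma=V(T-T')$. The deadline says that $\sigma\ge-\eta$. Write $F=(y,v)$. Since $X$ ends near $\mathbf g$, (3) gives
$$(Z(T),\dot Z(T))=\sigma(\mathbf 1,0)-(y+v/4,\,v)+O^*(\eta+|\sigma|/V). \tag{7}$$
Substituting,
$$W+(d-1)\kappa\sigma=\lambda_Y(F)+O^*\big(\eta+(\Delta+|\sigma|)/V\big).$$

Here $W\ge0$, $\sigma\ge-\eta$ and $1/\kappa=O^*(1)$. Together with (6), this yields
$$\Delta+|\sigma|=O^*(|\lambda_Y(F)|+\eta).$$
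By (7), $|F|$ satisfies the same bound. Replacing $\lambda_Y$ by $\lambda$ costs $O^*(|F|/M)$, which is absorbed on the left. $\square$

### A.3 The Coding Lemma

**Stability.** Let $\mu_s$ be the value of $\mu$ in stage $s$. Consider any sequence
$$z_0=0,\qquad z_s=\Psi(z_{s-1},\mu_s;h^*+a_s)+\xi_s, \tag{8}$$
where $a_s$ and $\xi_s$ are $O^*(M^{-6})$. If $\Xi$ denotes the nonlinear part of $\Psi$, then
$$z_s=\sum_{r\le s}L^{s-r}\big(L_\mu\mu_r+L_aa_r+\Xi(z_{r-1},\mu_r,a_r)+\xi_r\big). \tag{9}$$
Unipotence gives $\|L^{\pm s}\|=O^*(1)$, and $\Xi$ vanishes to second order. By induction, $z_s=O^*(M^{-6})$. In this range $\Xi$ has size $O^*(M^{-12})$ and Lipschitz constant $O^*(M^{-6})$.

Subtract (9) for two such sequences. Absorbing the Lipschitz term first gives $\max|z_s-z_s'|=O^*(\max|a_s-a'_s|+\max|\xi_s-\xi'_s|)$. Substituting this back gives
$$z_K-z_K'=\sum_sL^{K-s}L_a(a_s-a_s')+O^*\big(M^{-6}\max|a_s-a_s'|+\max|\xi_s-\xi_s'|\big). \tag{10}$$

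**The payloads.** Fix a rational right inverse $\Lambda$ of $L_a$, and consider one round. Treat the following as indeterminates:

- the coordinates of $u_1,\dots,u_G$;
- the round's initial, intermediate and final labels, multiplied by $M^{-6}$;
- the parameters $\mu_s$ of its stages.

With matching labels and a single assignment, the sums of all increments before and after the round are linear forms $R^-$ and $R^+$ in these indeterminates. Let the round consist of stages $s_0+1,\dots,s_1$.

We construct polynomials $a_s$ of degree at most $q$, each involving only those $u_j$ that its stage reads. They will have the property that the composition of the maps $\Psi(\,\cdot\,,\mu_s;h^*+a_s)$ takes $\iota_{s_0}R^-$ to $\iota_{s_1}R^+$, up to terms of degree greater than $q$.

The choice
$$a_s=\Lambda(\iota_sR_s-L_\mu\mu_s) \tag{11}$$
is correct in degree one. Suppose the error begins in degree $k$, where $2\le k\le q$. Let $\mathfrak m$ be a monomial of degree $k$ in the error, with coefficient $\mathbf c\in E$. It involves at most $q$ levels, so some stage $s$ of the round reads them all. Subtract $\Lambda L^{s-s_1}\mathbf c\,\mathfrak m$ from $a_s$. This cancels the monomial and otherwise changes only terms of higher degree. Repeat through degree $q$.

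A round has a constant number of stages, so the procedure takes a constant number of operations on Taylor coefficients. All resulting coefficients are $O^*(1)$. At arguments of size $O^*(M^{-6})$, the remaining error is
$$O^*(M^{-6(q+1)})=O^*(\eta/M).$$
The $\mu_s$ are known, and an option specifies every other argument of its stage's polynomial. Let $a_o$ be the resulting value.

**The estimates.** By Branching (b), the reduced states for any choice of options obey (8) with $\xi_s=O(M^{-q-10})=O(\eta/M)$. Inductively they stay in the domain of $\Psi$, so the trajectory exists. Part (a) follows from (9) and (11).

For (b), form a comparison sequence with the same labels, giving each level the value chosen by the first stage that reads it. Evaluate the payload polynomials at these values; it does not matter whether they are permitted options. Choose $\xi_s'=O^*(\eta/M)$ to remove the error at the end of each round.

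The labels telescope and $\sum_sn_{s,j}=0$. Hence $\sum_sR'_s=0$ and $z_K'=0$. Also,
$$a_s-a_s'=\Lambda\iota_s(R_s-R_s')+O^*(M^{-6}\vartheta).$$
Now apply (10). $\square$

### A.4 The Corridor Lemma

In a stage, give the planar point $\Pi(x^0+w\tau)+(0,e)$ the coordinates $(\tau,e)$. By the calculation giving (1), and by (3), a trajectory at local time $t$ has coordinates
$$(t,f(y(t)))+O^*(M^{-9}). \tag{12}$$
The functions $e_o$ have bounded slope, and $e_o=e_{\alpha_o}+O^*(M^{-6})$.

Thus Branching (c) separates the values of $e_o$ for different options by $\Omega(M^{-2})$ at times in $I\cup\{k_0+\frac14\}$. In particular, it separates their holes in $I$. All other holes are common to the options. Each center line passes within $O^*(M^{-9})$ of its holes.

**Part (a).** By (12), the trajectory stays within $M^{-8}$ of the center lines. So it is at least $2M^{-8}$ from the walls.

An increasing curve through a hole $H$ stays in the two quadrants $H\pm[0,\infty)^2$. These are at distance at least $\chi$ from both gateposts of $H$. Our trajectory therefore clears the posts at its own holes by $\chi-O^*(\eta/M)>M^{-8}+\eta/2$. Its slope lies in $[\frac12,2]$, so it clears all other posts by $\Omega(M^{-2})$.

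**Part (b).** Put $e(t)=f(y(t))$. The trajectory avoids the walls. So at each time in or near $J$, some option has $e-e_o=O^*(M^{-8})$, and hence $e-e_{\alpha_o}=O^*(M^{-6})$.

Fix $t\in J$. Among the $M+1$ times $t+iM^{-7/2}$, $0\le i\le M$, two have the same option $o$. By the mean value theorem, $\dot e-\dot e_{\alpha_o}=O^*(M^{-5/2})$ somewhere between them. Second derivatives are bounded, so
$$|e(t)-e_{\alpha_o}(t)|+|\dot e(t)-\dot e_{\alpha_o}(t)|=O^*(M^{-5/2}). \tag{13}$$

For each option, consider the times in $J$ at which the left side is at most $cM^{-2}/3$. These sets are closed and cover $J$. By Branching (c) they are disjoint. Since $J$ is connected, one option $o$ satisfies (13) throughout $J$.

At times in $I\cup\{k_0+\frac14\}$, every other center line is $\Omega(M^{-2})$ away, so $e-e_o=O^*(M^{-8})$ there. Outside $I$ the holes are common. It follows that the trajectory crosses the vertical line through each hole $H$ of $o$ at an offset of size $O^*(M^{-8})<M^{-7}$.

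Suppose this offset exceeds $10\eta$. At horizontal distance $3\eta$ to the left of $H$, the trajectory is then more than $3\eta$ above $H$. Its distance from the upper gatepost is at most $\chi-3\eta<M^{-8}-\eta$, a contradiction. An offset below $-10\eta$ is excluded symmetrically. The starting hole has no posts, but a fast trajectory begins within $\eta$ of it. $\square$

### A.5 Theorem 1 and Corollary 2

We work in the units used before rescaling. There the required margin is at most $M^{-8}+\eta/2$. An $\epsilon$-solution of duration at most $(1+\epsilon)T$ is fast and has clearance at least $M^{-8}-\eta$.

**Proof of Theorem 1(a).** Choose options according to a satisfying assignment and an accepting walk. Their increments sum to zero, so Coding (b) gives $z_K=O^*(\eta/M)$.

Since $L_a$ is onto, the implicit function theorem lets us change the last stage's heights in $I$ by $O^*(\eta/M)$ so that $z_K=0$. We change only the trajectory and leave the obstacles in place. By (2), the new trajectory reaches $\mathbf g$ exactly at time $T$.

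By Coding (a), it enters stage $s$ in the reduced state $\ell_s^-M^{-6}\iota_{s-1}\mathbf i+O^*(M^{-9})$. Since also $\mu_s=O^*(M^{-9})$, we have $f(y)-e_o=O^*(M^{-9})$. Corridor (a) shows that the trajectory is safe.

**Proof of Theorem 1(b).** Let $X$ be fast, with clearance at least $M^{-8}-\eta$. We show that the program is satisfiable. Corridor (b) selects an option in each stage. Let $Y$ be the bang trajectory through their holes, and $F$ its final deviation. The Rigidity Lemma applies to $X$ and $Y$.

*The labels match.* Since $\lambda\circ\iota=0$, Coding (a) and (2) give $\lambda(F)=O^*(M^{-12})$. By rigidity, $X-Y=O^*(M^{-9})$ at local time $t_0=k_0+\frac14$ of every stage. So $Y$ too satisfies
$$f(y(t_0))-e_o(t_0)=O^*(M^{-8}). \tag{14}$$

Let $k_s=\sum_{r<s}(\ell_r^+-\ell_r^-)$. By Coding (a), $Y$ enters stage $s$ with reduced state $k_sM^{-6}\iota_{s-1}\mathbf i+O^*(M^{-9})$.

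The quantity $f(y(t_0))$ is analytic in $(z,\mu,h)$. By the slope calculation in A.1, its $z$-derivative at the reference is $\psi f(v)$ for a constant $\psi\ne0$. Both $Y$ and the center line use the same heights, which are within $O(1/M)$ of $h^*$. Hence the left side of (14) equals
$$\psi\,(k_s-\ell_s^-)M^{-6}+O^*(M^{-7}).$$
The integer $k_s-\ell_s^-$ must vanish for every $s$. So the labels match.

*The assignments agree.* Otherwise, let $j$ be the first level given two different values, and put $\vartheta=M^{-9}\rho^{j-1}$. Let $R=\sum_sR_s$.

The labels and the earlier levels contribute zero to $R$. By the averaging property of codes, level $j$ contributes a vector of norm at least $\vartheta/B$. Later levels contribute $O^*(\rho\vartheta)$. As $B\rho=O^*(D^{-1/q})$, we get $|R|\ge\vartheta/(2B)$.

By Coding (b) and (2),
$$F=\iota R+O^*(M^{-6}\vartheta+\eta).$$
Thus $\lambda(F)=O^*(M^{-6}\vartheta+\eta)$. By rigidity the same bound holds for $|F|$, and therefore for $|R|$. Since $\eta\le\rho\vartheta$ and $M^{-6}\le\rho$, this gives
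$$1=O^*(B\rho)=O^*(D^{-1/q}),$$
contrary to the choice of $\beta$.

The options therefore describe one assignment and one source–sink walk. Every variable is read in every round, so the assignment makes each edge of the walk true. $\square$

**Proof of Corollary 2.** Apply Theorem 1 with a small parameter $\delta'$. If $S>2^{\beta N}$, exhaustive search takes time $S^{O(1)}$. Otherwise construct the planning problem and run the approximation algorithm. Accept exactly when it returns a duration at most $(1+\epsilon)T_0$. Theorem 1 shows that the answer is correct. The running time is $2^{\gamma N/(2d-2)+O(\delta')N}$, where the implied constant depends only on the planner. Choose $\delta'$ small enough. $\square$

## B References

[ABHS] Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. *SETH-Based Lower Bounds for Subset Sum and Bicriteria Path,* SODA (2019).

[AHVW] Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. *Simulating Branching Programs with Edit Distance and Friends,* STOC (2016).

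[ALW] Abboud, A., Lewi, K., and Williams, R. *Losing Weight by Gaining Edges,* ESA (2014).

[ALPPW] Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. *Finding Hypercliques Faster Than Brute Force,* arXiv:2611.05082 (2026).

[Beh] Behrend, F. A. *On Sets of Integers Which Contain No Three Terms in Arithmetical Progression,* Proc. Nat. Acad. Sci. 32 (1946).

[CDRX] Canny, J., Donald, B., Reif, J., and Xavier, P. *On the Complexity of Kinodynamic Planning,* FOCS (1988).

[CR] Canny, J., and Reif, J. *New Lower Bound Techniques for Robot Motion Planning Problems,* FOCS (1987).

[CRR] Canny, J., Rege, A., and Reif, J. *An Exact Algorithm for Kinodynamic Planning in the Plane,* Discrete Comput. Geom. 6 (1991).

[DX88] Donald, B., and Xavier, P. *A Provably Good Approximation Algorithm for Optimal-Time Trajectory Planning,* Cornell University TR 88-947 (1988).

[DX95] Donald, B., and Xavier, P. *Provably Good Approximation Algorithms for Optimal Kinodynamic Planning: Robots with Decoupled Dynamics Bounds,* Algorithmica 14, pp. 443–479 (1995).

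[MIT] MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. *ETH is Dead, Long Live SH,* arXiv:2611.02650 (2026).

[RW] Reif, J., and Wang, H. *Nonuniform Discretization for Kinodynamic Motion Planning and Its Applications,* SIAM J. Comput. 30 (2000).
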